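# An approximation scheme with an exact budget for cooperative item collecting in structures with few crossings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the approximability of problem CIC (cooperative item collecting) of Karuno and Tanaka (2017) is studied for bipartite structures given with a drawing in the plane having $k$ crossings. The objective is the lost profit, which in circuit design is the weighted number of vias. A randomized algorithm is designed which never exceeds the budget, always loses at most $1+\varepsilon$ times the minimum, and runs in expected time $2^{O(\sqrt{k})}N^{O(1/\varepsilon)}$, where $N$ is the input length. Profits, costs, degrees and the coefficient of the objective function are arbitrary, and the number of reversed players may be prescribed exactly. For planar structures, this is a polynomial time approximation scheme. It yields such a scheme for minimum weight balanced vertex separators of planar graphs, with no relaxation of the balance. The proof shows that polynomially many instances of treewidth $O(\sqrt{k}+\varepsilon^{-1}\log N)$ approximate the losses of all reversing vectors at once. The exponent $\sqrt{k}$ is optimal under the randomized Gap Exponential Time Hypothesis.

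**Key words** : Engineering optimization, Cooperative arc reversing, Via minimization, Approximation schemes, Planar separators, Crossing number

## 1. Introduction

In this paper, we consider problem CIC, introduced by Karuno and Tanaka (2017). Players send blue or red signals to items, and an item is profitable when its signals agree. A player may reverse all of his/her signals at a cost, and the total cost is limited by a budget. The model extends the minimal switching graph problem (Tang, 2005), which comes from via minimization in double-sided circuits. There the players are wiring clusters, the items are via candidates, and the budget limits the change from an initial design. Karuno and Tanaka proved NP-hardness, examined greedy heuristics, and asked about approximability.

Two features of the application guide our question. First, wiring clusters are disjoint connected parts of a board, so the structure is planar. Second, a designer counts the vias which remain, and a good ratio for the collected profit says little when few vias remain. We therefore ask whether the *lost* profit can be approximated arbitrarily well without exceeding the budget.

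Without a budget, via minimization is polynomially solvable when at most three wires meet at a candidate (Chen et al., 1983), and is NP-hard in general (Choi et al., 1989). The weighted planar problem contains odd cycle transversal, for which Berman and Yaroslavtsev (2012) obtained the ratio 2.4. With a cardinality constraint, it contains the minimum balanced vertex separator problem. For that problem, constant ratios are known in planar graphs when the balance is relaxed (Amir et al., 2003; Feige et al., 2008). Fox et al. (2015) gave a scheme for planar edge bisection, also with a relaxed balance. For graphs with $k$ crossings, maximum cut can be solved exactly in $2^k$ times polynomial time (Chimani et al., 2019; Kobayashi et al., 2019).

The closest earlier work concerns metric embeddings. Following Cohen-Addad et al. (2023) and Chang et al. (2024), Le (2026) embedded planar and minor-free metrics into random graphs of treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$. Such embeddings transfer from distances to edge cuts (Räcke, 2008; Andersen and Feige, 2009), and we claim no novelty for edge bisection. However, they control each edge separately, while an item is lost only once however many of its arcs disagree. The distinction matters: in general structures, vertex cuts and hypergraph cuts cannot be approximated by trees as well as edge cuts can (Räcke et al., 2018).

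We prove a small-treewidth approximation theorem directly for signed items of unbounded degree, and derive the approximation scheme from it. The embedding theorems are not used, but several ideas are borrowed:

- the recursion with portals and a balanced boundary (e.g., see Chang et al., 2024);
- separators made of paths to Voronoi centers (Lipton and Tarjan, 1979; Marx and Pilipczuk, 2015);
- cone-shaped regions (Elkin et al., 2008) and competition among randomly shifted centers (Miller et al., 2013);
- the passage from lengths to loads (Räcke, 2008).

The additional difficulty is to keep items from being divided repeatedly while old portals are forgotten. The masses and fences of Section 3 serve this purpose.

## 2. Problem Description

### 2.1. Basic Notations and Terminologies

Let $I$ be a set of $m$ items, $J$ a set of $n\ge2$ players, and $E\subseteq I\times J$ a set of arcs. Every item and every player has at least one arc. Each arc has a sign $\sigma_{ij}\in\{+1,-1\}$. Under a reversing vector $x\in\{0,1\}^J$, the arc carries the signal $\sigma_{ij}(-1)^{x_j}$, where $+1$ is blue and $-1$ is red. An item is *unanimous* if its signals agree, and the common signal is then its *color*.

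We are given rational profits $p_i>0$, costs $c_j\ge0$ and a budget $b\ge 0$. We also allow a counting constraint, given by $J_0\subseteq J$ and $T\subseteq\{0,\dots,n\}$. A vector $x$ is *feasible* if

$$\sum_{j\in J}c_jx_j\le b\qquad\text{and}\qquad\sum_{j\in J_0}x_j\in T. \tag{1}$$

The original problem has $J_0=\emptyset$ and $T=\{0\}$.

### 2.2. Drawings of the Bipartite Structure

The *structure* is the undirected bipartite graph $G=(I\cup J,E)$. The input includes a drawing of $G$ with $k$ crossings, each formed by two arcs. Let $G^\circ$ be the plane graph obtained by placing a *crossing vertex* at every crossing. An arc is *crossed* if it passes through such a vertex. Let $N$ be the input length.

### 2.3. The Objective Function

An item earns $(1-\lambda)p_i$ if it is unanimously blue, $\lambda p_i$ if it is unanimously red, and nothing otherwise. By exchanging the colors, we may assume $0\le\lambda\le1/2$. Put $\kappa=(1-2\lambda)/(1-\lambda)\in[0,1]$, and define

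$$\psi_i(x)=\begin{cases}0&\text{if $i$ is unanimously blue,}\\ \kappa&\text{if $i$ is unanimously red,}\\ 1&\text{otherwise,}\end{cases}\qquad L(x)=\sum_{i\in I}p_i\psi_i(x). \tag{2}$$

The total weighted profit is $(1-\lambda)(\sum_ip_i-L(x))$. Hence maximizing it is equivalent to minimizing the *loss* $L$. Let $L^*$ be the minimum loss of a feasible vector. For $\lambda=1/2$, the loss is the total weight of the vias.

## 3. Structural Results

The main result is the following.

**Theorem 1.** Given an instance with a drawing having $k$ crossings, and $0<\varepsilon\le1$, a randomized algorithm finds a feasible $x$ with $L(x)\le(1+\varepsilon)L^*$, or reports that no feasible vector exists. Its answer is always correct, and its expected time is $2^{O(\sqrt k)}N^{O(1/\varepsilon)}$.

**Proof.** See Section 4. ☐

A *surrogate* is an instance with the same $\lambda$ whose players are those of $J$ together with auxiliary players of cost zero. We write its loss as $L'(x,y)$, where $y$ is the reversing vector of the auxiliary players.

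**Theorem 2.** Given an instance with a drawing having $k$ crossings, and $0<\delta\le1$, one can construct surrogates with losses $L_1,\dots,L_R$ in expected time polynomial in $N$ and $1/\delta$. The structure of each comes with a tree decomposition of width $O(\sqrt k+\delta^{-1}\log n)$. Every $x\in\{0,1\}^J$ satisfies

$$L(x)\le\min_yL_r(x,y)\quad(r=1,\dots,R),\qquad \frac1R\sum_{r=1}^R\min_yL_r(x,y)\le(1+\delta)^4L(x). \tag{3}$$

**Proof.** See Section 4. ☐

The vector $x$ is never altered in Eq. (3), which is why Eq. (1) can be kept exactly. In the remainder of this section, we prepare the construction of one surrogate. We assume that $G$ is connected. All constants hidden in $O(\cdot)$ are absolute.

### 3.1. Hubs and Fragments

An auxiliary player $h$ is called a *hub*, and has a *site* $q\in V(G)$. Let $j(q)$ be $q$ itself if $q$ is a player, and a fixed neighbor of $q$ otherwise. The *intended value* of the hub is $y_h(x)=x_{j(q)}$.

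Let $P$ be a path of $G$ from an item $i$ to $q$. Let $s(P)$ be the product of the signs along $P$, multiplied also by $\sigma_{q\,j(q)}$ if $q$ is an item. If all items of $P$ are unanimous, the color of $i$ is $s(P)(-1)^{x_{j(q)}}$.

Starting from the given instance, we modify a *current instance* by two operations.

**Operation ANCHOR.** Take an original item $i$, and partition its arcs into one or more parts. Take a set of hubs, each with a path $P$ from $i$ to its site, and assign one of these hubs to each part. Replace $i$ by the following items of profit $p_i$.

- For each part, a *fragment*, which has the arcs of the part and an arc of sign $s(P)$ to the assigned hub.
- One *link*, which has an arc of sign $s(P)$ to each hub in the set.

**Operation SPLIT.** Take a fragment, and partition its original arcs. Replace it by one fragment for each part, with the same profit and a copy of the same hub arc.

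Each current item $a$ has a *certificate* $C(a)\subseteq I$. For an original item $i$, it is $\{i\}$. For a fragment, it is the set of items on the path to its hub. For a link, it is the set of items on all of its paths.

**Lemma 1.** After any sequence of operations, $L'(x,y)\ge L(x)$ holds for all $x,y$, and every current item $a$ satisfies

$$\psi_a(x,y(x))\le\sum_{i\in C(a)}\psi_i(x). \tag{4}$$

**Proof.** Consider one operation. If some new item is not unanimous, its loss is at least that of the replaced item. Otherwise the common hubs force all new items to have one color, which is then the color of the replaced item. Hence the loss never decreases.

Let $a$ come from the original item $i$, so that $i\in C(a)$. If an item of $C(a)$ is not unanimous, the right side of Eq. (4) is at least one. Otherwise every signal of $a$ equals the color of $i$, and $\psi_a=\psi_i$. ☐

Fix lengths $\ell_i>0$ for $i\in I$, and give each arc of $i$ the length $\ell_i/2$. The *volume* of a current item is

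$$\operatorname{vol}(a)=p_a\sum_{i\in C(a)}\ell_i. \tag{5}$$

The items of a path of length $D$ starting at $i$ have total length at most $\ell_i+2D$. Our aim is to make the treewidth small while the total volume hardly grows.

### 3.2. Subproblems

A *subproblem* consists of the following data.

- A set $E'\subseteq E$. The ends of its arcs are *present*. A present item vertex $i$ stands for one current item, either $i$ or a fragment of $i$, which contains all arcs of $E'$ at $i$.
- A set of present vertices called *shared*. The other present vertices are *private*. A shared item is never modified again.
- A family of *fences*. These are disjoint connected subgraphs of $G$ without crossed arcs, and each has its own hub. They may contain vertices which are not present.
- A set of *permanent* hubs.

A fence records where its hub may still be needed. We maintain four conditions.

- **(C1)** All arcs of a private player, and all original arcs of a private current item, belong to $E'$.
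- **(C2)** Every private vertex on a fence is a fragment.
- **(C3)** Every private fragment either has a permanent hub or lies on the fence of its hub.
- **(C4)** No item having a crossed arc in $G$ has been anchored.

Initially $E'=E$, and there are no shared vertices, fences or hubs.

Let $\nu$ be the number of private players, $\mu$ the total volume of the private items, and $\tau$ the total number of shared vertices and fences. Fix an integer $t\ge\max\{4,\sqrt k\}$. In Sections 3.2–3.4, we assume $\nu>16$ and $\tau\le t^2$.

We give each vertex of $G^\circ$ a *mass* in $[0,1]$.

- Crossing vertices, shared vertices, and present items having a crossed arc in $G$ have mass 1.
- A private player has mass $16/\nu$.
- Any other private item $i$ has mass $\min\{1,t^2\operatorname{vol}(i)/\mu\}$.
- The remaining vertices have mass 0.

The total mass plus the number of fences is

$$M\le\tau+3k+16+t^2\le6t^2. \tag{6}$$

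### 3.3. Light Separators

Let $H$ be obtained from $G^\circ$ by deleting the crossing vertices and all vertices of fences. It is a subgraph of $G$, and $d$ denotes distance in $H$. For $B\subseteq V(H)$, let $\Gamma[B]$ be the closed neighborhood of $B$ in $G^\circ$, and put

$$\omega(B)=(\text{mass of }\Gamma[B])+(\text{number of fences meeting }\Gamma[B]).$$

A shortest path of $H$ from $v$ to $q$ is *light* if its *ball* $B=\{u: d(v,u)<d(v,q)\}$ satisfies $\omega(B)<8$. We call $q$ its *portal*.

In a rooted forest, a *root path* joins a vertex to the root of its tree. We use the following form of a known separator argument.

**Lemma 2.** Let a connected plane graph have nonnegative vertex weights and a spanning forest with $s$ rooted trees. In polynomial time, one can find $O(\sqrt s)$ root paths whose removal leaves components each having at most half of the total weight.

**Proof.** See Appendix. ☐

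**Lemma 3.** In polynomial time, one can find $F\subseteq V(G^\circ)$ with the following properties.

(i) $F$ is a union of $O(t)$ light paths, $O(t)$ paths inside fences each of mass less than 2, and $O(t)$ crossing vertices.

(ii) The components of $G^\circ-F$ are partitioned into at most seven *groups*. Each group contains at most $\nu/2$ private players, and at most $\tau/2$ shared vertices and entire fences in total.

**Proof.** For $v\in V(H)$, let $\rho(v)$ be the least radius at which the closed ball around $v$ has $\omega\ge8$. Put $\rho(v)=\infty$ if there is none. Every shortest path from $v$ of length at most $\rho(v)$ is light. Choose a maximal family of disjoint closed balls of finite radii $\rho(v)$.

We first show that the family has at most $3M$ members. The balls are connected, and contracting them preserves planarity. Planar graphs are 6-colorable, so a subfamily containing at least one sixth of the balls is pairwise nonadjacent. Let its size be $s'$.

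Form two bipartite adjacency graphs: one between these balls and the vertices outside them, and one between these balls and the fences. Both are planar. Every subgraph of either has at most twice as many edges as vertices, so both can be oriented with outdegrees at most 2. The out-neighbors of a ball contribute at most 4 to its value of $\omega$. At least 4 therefore comes from its own vertices and its in-neighbors. Every vertex and every fence is counted in this way at most twice. Hence $4s'\le2M$, which gives the bound.

We now construct a rooted spanning forest of $G^\circ$.

(a) Every crossing vertex is a root.

(b) Take a rooted spanning tree of each fence. Repeatedly detach a minimal descendant subtree of mass at least 1, and keep what remains as one more tree. Every resulting root path has mass less than 2. Over all fences, at most $M$ trees arise.

(c) In a component of $H$ where $\rho$ is finite, use a shortest path forest which joins each $v$ to a chosen center $z$ minimizing $d(v,z)-\rho(z)$. By maximality of the family, $d(v,z)\le\rho(v)+\rho(z)$. Cut this root path after its last vertex within distance $\rho(v)$ of $v$. The first part is light when read from $v$. The remaining part, if any, is light when read from $z$.

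(d) In any other component of $H$, all shortest paths are light. Such a component is not all of $G^\circ$, since the private players have total mass 16. It therefore has a vertex adjacent to a fence or a crossing vertex. Attach a shortest path tree of the component through this adjacency.

By Eq. (6), the forest has $O(t^2)$ roots. Every root path consists of at most two light paths and at most one fence path or crossing vertex.

Apply Lemma 2 twice. The first weight counts private players. The second counts shared vertices and one representative vertex of each fence. Let $F$ be the union of the two separators. This gives (i).

Start with each component of $G^\circ-F$ as a group. Merge two groups whenever both have at most a quarter of each weight. At the end, at most one such group remains, and for each weight at most three groups exceed a quarter. This gives (ii). ☐

### 3.4. Random Cells

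Let $P_1,P_2,\dots$ be the light paths in Lemma 3. Write $v_\alpha$, $q_\alpha$ and $B_\alpha$ for the start, portal and ball of $P_\alpha$, and let $Q$ be the set of portals. Choose independent uniform numbers $\theta_\alpha\in(0,1/2]$, and define

$$g_\alpha(u)=\min_{w\in P_\alpha}\{d(u,w)-\theta_\alpha d(w,q_\alpha)\}\qquad(u\in V(H)). \tag{7}$$

A vertex $u\notin Q$ with $\min_\alpha g_\alpha(u)<0$ is placed in the *cell* $X_\alpha$ of the first minimizing index. Every vertex of a light path is a portal or lies in some cell.

**Lemma 4.** The cells have the following properties.

(i) $X_\alpha\subseteq B_\alpha$.

(ii) Each $u\in X_\alpha$ is joined to $q_\alpha$ by a path of length at most $3d(u,q_\alpha)$ all of whose vertices are portals or lie in cells.

(iii) Let $S\subseteq V(H)\setminus Q$ consist of an item $i$ and some of its neighbors in $H$, with $d(i,q_\alpha)<\infty$. Then

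$$\bigl(d(i,q_\alpha)+\ell_i\bigr)\Pr[\emptyset\ne S\cap X_\alpha\ne S]\le12\ell_i. \tag{8}$$

**Proof.** Let $u\in X_\alpha$, and let $w$ attain the minimum in Eq. (7). Then $d(u,w)<d(w,q_\alpha)/2$, and so

$$\tfrac12d(w,q_\alpha)\le d(u,q_\alpha)\le\tfrac32d(w,q_\alpha). \tag{9}$$

Also $d(v_\alpha,u)<d(v_\alpha,w)+d(w,q_\alpha)=d(v_\alpha,q_\alpha)$, which proves (i).

Walk from $u$ to $w$ by a shortest path, and then along $P_\alpha$ to $q_\alpha$. Every vertex of this walk except $q_\alpha$ has $g_\alpha<0$. Its length is at most $\frac32d(w,q_\alpha)\le3d(u,q_\alpha)$. This proves (ii).

For (iii), put $D=d(i,q_\alpha)$. The claim is immediate if $D<2\ell_i$, so assume otherwise. Fix all numbers except $\theta_\alpha$, and let $\bar g$ be the minimum of 0 and the other functions $g_\beta$. Both $\bar g$ and $g_\alpha$ are 1-Lipschitz on the component of $i$.

Suppose that some $u\in S$ lies in $X_\alpha$ when $\theta_\alpha=\theta$. Then $g_\alpha(u)\le\bar g(u)$, and Eq. (9) gives

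$$d(w,q_\alpha)\ge\tfrac23(D-\ell_i/2)\ge D/2.$$

Raising $\theta_\alpha$ by more than $4\ell_i/D$ thus lowers $g_\alpha(u)$ by more than $2\ell_i$. Since $S$ has diameter at most $\ell_i$, we then have $g_\alpha<\bar g$ on all of $S$, and $S\subseteq X_\alpha$.

The event in Eq. (8) is therefore confined to an interval of length $4\ell_i/D$, and has probability at most $8\ell_i/D$. As $D+\ell_i\le3D/2$, Eq. (8) follows. ☐

For computation, each $\theta_\alpha$ may be drawn from a uniform grid of spacing at most $\min_i\ell_i/\sum_i\ell_i$. This changes only the constant in Eq. (8).

### 3.5. Division of a Subproblem

Let $Z$ be the set of vertices of mass 1 in $F\cup\bigcup_\alpha\Gamma[B_\alpha]$. Let $Z^+$ consist of $Z\cap V(G)$ and the ends of all arcs through crossing vertices of $Z$. By Lemma 3(i) and $\omega(B_\alpha)<8$,

$$|Z^+\cup Q|=O(t). \tag{10}$$

Every vertex of $G$ outside $Q$ receives a *class*. It is the cell of the vertex, if there is one. Otherwise it is the group of the vertex if the vertex is outside $F$, and the *remainder* if the vertex is in $F$. All vertices in the remainder lie on fences. By (C2), no private player is among them.

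In the next procedure, to *finish* an item means to leave it in the current instance and omit it from all later subproblems.

**Procedure** DIVIDE

Input: A subproblem satisfying (C1)–(C4) and $\tau\le t^2$.

Output: Its child subproblems.

Step 1. If $\nu\le16$, declare all present players shared, finish all private items, and stop.

Step 2. Construct $F$ and the cells. Declare all present vertices of $Z^+\cup Q$ shared. The masses are not recomputed.

Step 3. Distribute the arcs of $E'$. An arc with a private player goes to the class of that player. An arc with a shared player and a private item goes to the class of the item. An arc with two shared ends goes to no class.

Step 4. For every cell $X_\alpha$, create a hub $h_\alpha$ with site $q_\alpha$. In the subgraph of $H$ induced by $Q$ and all cells, take a shortest path forest rooted at $Q$. Each of its trees is a *new fence*, and receives a further hub whose site is its root.

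Step 5. For a private item $i$, let $S(i)$ consist of $i$ and its private neighbors through $E'$. Call $i$ *broken* if $S(i)$ meets two classes. Partition the arcs of each broken item according to Step 3. If it is a fragment, apply SPLIT. Otherwise apply ANCHOR with the following hubs and paths.

- A part sent to $X_\alpha$ uses $h_\alpha$ and a shortest path of $H$.
- Choose $u\in S(i)$ lying in a cell, with $u=i$ if possible. All parts sent to groups use the hub of the new fence containing $u$, and the path through $u$ to the root of that fence. If $u\ne i$, add $i$ and the arc $iu$ to the fence.

Step 6. Finish the links and the items sent to the remainder. Every cell or group which has received arcs becomes a child. Shared vertices remain shared wherever they are present, and permanent hubs are inherited.

- The child of $X_\alpha$ also makes $h_\alpha$ permanent. Its fences are the old fences meeting $\Gamma[B_\alpha]$.
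- The fences of the child of a group are all new fences, and the old fences meeting $F$ or a component of the group.

**Lemma 5.** Procedure DIVIDE is well defined, and every broken item has mass less than 1. Every child satisfies (C1)–(C4), has at most $\nu/2$ private players, and has at most $\tau/2+O(t)$ shared vertices and fences.

**Proof.** We begin with an observation.

(∗) *Let an arc join a vertex $u$ of mass 1 to a vertex $v$ whose class is a cell or a group. Then either $u\in Z^+$, or both vertices have the same group as their class.*

Indeed, if $v\in X_\alpha$, the vertex following $v$ on the arc in $G^\circ$ is $u$ or a crossing vertex. It lies in $\Gamma[B_\alpha]$, and hence in $Z$. Suppose instead that the class of $v$ is a group. If the arc meets $F$, it does so at a vertex of $Z$. If not, $u$ lies in the component of $v$. It then has the same class unless it is in a cell, in which case $u\in Z$. This proves (∗).

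By (∗) and Step 2, no broken item has mass 1. In particular, no broken item has a crossed arc, and (C4) is preserved.

Adjacent vertices outside $F$ lie in one component of $G^\circ-F$. Hence, for a broken item $i$, either $S(i)$ meets a cell or $i$ is in the remainder. If $i$ is original, (C2) excludes the latter and gives $S(i)\subseteq V(H)$. Thus the choices in Step 5 exist.

All arcs of a private player, or of an unbroken private item, go to one class. Together with Step 5, this gives (C1).

The new fences are disjoint and connected. They lie in $H$, so they avoid the old fences. Consider a private vertex of a group's child which lies on a new fence. If it was added in Step 5, it is a fragment. Otherwise it lies in a cell, since present portals are shared. It cannot be a player, whose arcs would all have gone to that cell. It is therefore an item with a private neighbor in the group, so it was broken and is now a fragment. The condition for old fences is inherited, and (C2) holds.

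Newly anchored fragments satisfy (C3) by Steps 5 and 6. Consider a part of an older fragment $i$ whose hub is not permanent. Then $i$ lies on the old fence of that hub, and has no crossed arc. If the part goes to $X_\alpha$, then $i$ has a neighbor in $X_\alpha$, and the fence meets $\Gamma[B_\alpha]$. If the part goes to a group, then $i$ or one of its neighbors lies in that group, so $i$ lies in a component of the group or in $F$. In each case the child retains the fence. This proves (C3).

A cell contains fewer than $\nu/2$ private players, since each has mass $16/\nu$ and $\omega(B_\alpha)<8$. For a group, the bound follows from Lemma 3(ii).

There are $O(t)$ newly shared vertices and new fences. A previously shared vertex which is present in a child has an arc to a private vertex of that class. By (∗), it belongs to $Z^+$ or to the child's group. The child of a cell retains fewer than eight old fences. The child of a group retains $O(t)$ old fences meeting $F$, and otherwise only old fences contained in the group. Equation (10) and Lemma 3(ii) now give the last bound. ☐

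**Lemma 6.** Procedure DIVIDE increases the total volume by $O(\mu/t)$ in expectation.

**Proof.** By Lemma 5, the volume of a broken item is $\mu/t^2$ times its mass.

First let $i$ be a broken fragment, and let $\gamma$ cells meet $S(i)$. It is replaced by at most $\gamma+8$ fragments, each of the same volume. For each of these cells $X_\alpha$, we have $i\in\Gamma[B_\alpha]$. If $\gamma=0$, then $i$ lies on one of the fence paths of $F$. There are $O(t)$ such neighborhoods and paths, each of mass $O(1)$. The total increase due to SPLIT is thus $O(\mu/t)$.

Next let $i$ be a broken original item, and let $A(i)$ index the cells meeting $S(i)$. None of these cells contains $S(i)$. The path to $h_\alpha$ has length $d(i,q_\alpha)$. If the vertex $u$ chosen in Step 5 lies in $X_\alpha$, Lemma 4(ii) bounds the length of the path to the fence hub by

$$\ell_i/2+3d(u,q_\alpha)\le3\bigl(d(i,q_\alpha)+\ell_i\bigr).$$

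This path is used by at most seven fragments and the link. Hence all items replacing $i$ have total volume

$$O\Bigl(p_i\sum_{\alpha\in A(i)}\bigl(d(i,q_\alpha)+\ell_i\bigr)\Bigr).$$

The set $S(i)$ does not depend on the random numbers. By Eq. (8), a pair $(i,\alpha)$ contributes $O(p_i\ell_i)=O(\operatorname{vol}(i))$ in expectation. It contributes nothing unless $i\in\Gamma[B_\alpha]$ and $i$ has mass less than 1. The sum is $O(\mu/t^2)$ for each $\alpha$, and $O(\mu/t)$ in all. ☐

## 4. The Approximation Algorithm

We first apply procedure DIVIDE recursively.

**Lemma 7.** For positive rational lengths $\ell$ and $0<\delta\le1$, one can construct in expected polynomial time a surrogate satisfying Lemma 1, with a tree decomposition of width $O(\sqrt k+\delta^{-1}\log n)$, such that

$$\sum_a\operatorname{vol}(a)\le(1+\delta)\sum_{i\in I}p_i\ell_i. \tag{11}$$

**Proof.** The components of $G$ can be treated separately, so let $G$ be connected. Choose an absolute constant $C_0\ge2$ such that the last bound in Lemma 5 is at most $\tau/2+C_0t$, and the expectation in Lemma 6 is at most $C_0\mu/(2t)$. Put

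$$t=\bigl\lceil\max\{\sqrt k,\ 2C_0\delta^{-1}\log_2n\}\bigr\rceil.$$

Inductively $\tau\le2C_0t\le t^2$, so the procedure is always applicable.

In each call, repeat the random choices until the volume increases by at most $C_0\mu/t$. The increase is nonnegative, so at most two trials are expected by Markov's inequality. There are at most $\log_2n$ levels at which a subproblem is divided, and subproblems of one level have distinct private items. The total volume is therefore multiplied by at most

$$(1+C_0/t)^{\log_2n}\le e^{\delta/2}\le1+\delta.$$

Subproblems of one level have disjoint arc sets, so the size and expected time are polynomial.

We use the recursion tree as a tree decomposition. The bag of a subproblem contains its shared vertices after Step 1 or 2, its permanent hubs, the hubs of its fences, and the hubs it creates. Different fragments count as different vertices. The bag has size $O(t+\log n)$. For each finished item, attach a leaf holding that item together with the bag where it was finished.

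A shared vertex or a hub enters at one node and is passed only from parents to children. Its bags therefore form a subtree. Every player is eventually shared.

It remains to cover the arcs. All neighbors of a finished item lie in its leaf bag, by (C3) and the construction. The hub of a fragment which becomes shared is in the same bag, by (C3). Every other arc is passed down until both of its ends are shared. Thus all arcs are covered. ☐

We next remove the dependence on the lengths.

**Proof of Theorem 2.** For a surrogate, define the *load* of $i\in I$ by

$$u_i=\frac1{p_i}\sum_{a:\,i\in C(a)}p_a.$$

Its total volume is $\sum_iu_ip_i\ell_i$, and Lemma 1 gives

$$L(x)\le\min_yL'(x,y)\le\sum_iu_ip_i\psi_i(x). \tag{12}$$

Put $U=4m/\delta$ and $R=\lceil U\delta^{-2}\ln(2m)\rceil$, and start with weights $W_i=1$. In each of $R$ rounds, let $\pi_i=W_i/\sum_{i'}W_{i'}$, and apply Lemma 7 with $\ell_i=(\pi_i+\delta/m)/p_i$. Equation (11) becomes

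$$\sum_iu_i(\pi_i+\delta/m)\le(1+\delta)^2.$$

In particular, $u_i\le U$. Multiply each $W_i$ by $1+\delta u_i/U$.

Let $\bar u_i$ be the average load over the rounds. Since $(1+\delta)^z\le1+\delta z$ for $0\le z\le1$, the final weights satisfy

$$(1+\delta)^{R\bar u_i/U}\le W_i\le m\exp\bigl(R\delta(1+\delta)^2/U\bigr).$$

Using $\ln(1+\delta)\ge\delta/(1+\delta)$, we obtain

$$\bar u_i\le(1+\delta)^3+\delta(1+\delta)\le(1+\delta)^4.$$

Averaging Eq. (12) proves Eq. (3). ☐

**Algorithm 1** SURROGATE

Input: An instance, a drawing of its structure, and $0<\varepsilon\le1$.

Output: A feasible reversing vector, if one exists.

1. Put $\delta=\varepsilon/10$, and construct the surrogates of Theorem 2.
2. For each $r$, minimize $L_r(x,y)$ subject to Eq. (1) within a factor $1+\delta$.
3. Among the vectors $x$ found, return one with the smallest $L(x)$.

**Proof of Theorem 1.** We describe line 2 for a surrogate with $m'$ items and a tree decomposition of width $w$.

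Give each item $a$ one of the states blue, red and free, with charges $0$, $\kappa p_a$ and $p_a$. The first two states require every arc of the item to carry the stated color. The third requires nothing. The least charge permitted by $(x,y)$ is $p_a\psi_a(x,y)$, and each requirement involves only the two ends of one arc.

Try each of the at most $2m'+1$ possible values $\Lambda$ of the largest charge in an optimal feasible solution of the surrogate. Forbid larger charges. If $\Lambda>0$, round the other charges up to multiples of $\delta\Lambda/m'$. The rounded total takes $O(m'^2/\delta)$ values. For the correct $\Lambda$, rounding adds at most $\delta\Lambda$, which is at most $\delta$ times the optimum.

Perform dynamic programming on the tree decomposition. A table entry is indexed by the states of the bag, the rounded charge accumulated so far, and the number of reversed players of $J_0$ accumulated so far. It stores the least reversing cost. Each vertex is accounted for once, at its highest bag. Costs are only added and compared, and are never rounded.

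At the root, choose the least rounded charge among the entries with cost at most $b$ and count in $T$. This performs line 2 in time $2^{O(w)}\operatorname{poly}(N,1/\delta)$. If no choice of $\Lambda$ gives such an entry, no feasible vector exists.

Apply Eq. (3) to an optimal vector of the given instance. Some surrogate has optimum at most $(1+\delta)^4L^*$, and every surrogate bounds $L$ from above. The returned vector therefore satisfies

$$L(x)\le(1+\delta)^5L^*\le(1+\varepsilon)L^*.$$

Since $w=O(\sqrt k+\varepsilon^{-1}\log n)$, the time bound follows. ☐

## 5. Applications and a Lower Bound

With $k=0$ and $\lambda=1/2$, Theorem 1 is a polynomial time approximation scheme for weighted via minimization under an exact budget on design changes. It also applies to two classical graph problems.

**Corollary 1.** Let a graph on a vertex set $V$ with positive vertex weights be given with a drawing having $k$ crossings. Each of the following can be approximated within $1+\varepsilon$ in expected time $2^{O(\sqrt k)}N^{O(1/\varepsilon)}$.

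(i) For a given integer $a$ with $|V|/2\le a\le|V|$, a minimum weight set $S$ such that $V\setminus S$ splits into two sets of size at most $a$ with no edge between them. The size bound is met exactly.

(ii) A minimum weight set of vertices whose removal makes the graph bipartite.

**Proof.** Make each vertex an item whose profit is its weight, and each edge a player joined to its two ends. Give each item one more player of its own. The structure has a drawing with $k$ crossings. Set $\lambda=1/2$ and all costs to zero.

For (i), give all arcs the sign $+1$. Let $J_0$ be the set of added players, and let $T=\{|V|-a,\dots,a\}$. Under a feasible vector, the unanimously red items and the unanimously blue items form two nonadjacent sets of size at most $a$. The other items have total weight $L(x)$.

Conversely, let $S$ separate $A$ from $B$, where $|A|,|B|\le a$. Make the players meeting $A$ red and those meeting $B$ blue. The added players of $S$ can be set so that the count takes any value from $|A|$ to $|V|-|B|$. This range meets $T$, and the loss is at most the weight of $S$.

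For (ii), give the two arcs of each edge opposite signs, and impose no counting constraint. The unanimous items are then properly two-colored. Conversely, a proper two-coloring of $V\setminus S$ extends to a vector under which all these items are unanimous. ☐

Part (i) includes vertex bisection, and the optimization version of the planar separator theorem of Lipton and Tarjan (1979).

We finally consider the dependence on $k$. The randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) states the following for some $\gamma>0$. Given a 3-CNF formula with $z$ variables and $O(z)$ clauses, no randomized $2^{o(z)}$ time algorithm distinguishes whether it is satisfiable or every assignment violates a $\gamma$ fraction of the clauses.

**Theorem 3.** Under this hypothesis, there is an $\varepsilon>0$ for which no randomized algorithm approximates the loss within $1+\varepsilon$ in time $2^{o(\sqrt k)}N^{O(1)}$. This holds even for $\lambda=1/2$, items of degree two, and an enough budget.

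**Proof.** The linear size gap-preserving reductions of Papadimitriou and Yannakakis (1991) turn such a formula into a maximum cut instance with $O(z)$ edges, with a gap of $\Omega(z)$ between the two cases. Make its vertices players, and make each edge a unit profit item with two opposite signs. The loss is the number of uncut edges, which is $O(z)$. Hence a sufficiently small constant $\varepsilon$ distinguishes the cases. A straight line drawing in general position has $k=O(z^2)$ crossings, so the assumed algorithm would run in $2^{o(z)}$ time. ☐

## 6. Concluding Remarks

In this paper, we considered the loss of problem CIC in structures drawn with $k$ crossings. We showed that instances of treewidth $O(\sqrt k+\varepsilon^{-1}\log n)$ approximate the losses of all reversing vectors. This gave an approximation scheme which respects the budget exactly, and which runs in expected polynomial time for fixed $\varepsilon$ whenever $k=O(\log^2N)$.

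The guarantee concerns the loss. It gives a comparable ratio for the collected profit only when an optimal solution collects a constant fraction of the total. The algorithm is randomized, its constants are large, and no numerical experiments were conducted.

For future research, it would be important to decide whether the exponent of $N$ can be made independent of $\varepsilon$, and whether Theorem 2 extends to all minor-free structures. We also leave open whether maximum cut with $k$ crossings can be solved exactly in time $2^{o(k)}N^{O(1)}$.

## Appendix: A Proof of Lemma 2

The claim is trivial for fewer than three vertices. Otherwise delete loops and redundant parallel edges, keeping the forest, and add edges to obtain a plane triangulation.

Let $D$ be the subgraph of the dual which has all faces as vertices, and the duals of the non-forest edges as edges. A forest does not separate the sphere, so $D$ is connected. By Euler's formula,

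$$|E(D)|-|V(D)|+1=s-1.$$

Repeatedly deleting vertices of degree one and suppressing vertices of degree two leaves a planar multigraph with $O(s)$ vertices. The planar separator theorem (Lipton and Tarjan, 1979) gives it a tree decomposition of width $O(\sqrt s)$ in polynomial time. Restoring the removed vertices gives such a decomposition of $D$.

In every bag, replace each face by the root paths of its three corners. We show that the result is a tree decomposition of the triangulation. Every edge lies on a face, and is therefore covered.

For a vertex $v$, let $T_v$ be its descendant subtree in the forest. A new bag contains $v$ exactly when the old bag contains a face incident with $T_v$. Walk around the boundary of a thin neighborhood of $T_v$. This closed walk visits exactly those faces. The only forest edge it can cross is the parent edge of $v$, which it crosses once. These faces therefore induce a connected subgraph of $D$, and the bags containing $v$ form a subtree.

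Every tree decomposition of a vertex-weighted graph has a bag whose removal leaves components of at most half of the total weight. Such a bag is found by testing all bags, and here it is a union of $O(\sqrt s)$ root paths. Deleting the added edges only refines the components. ☐
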